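# On the Solvability of the Inverse Eigenvalue Complementarity Problem over Arbitrary Proper Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many complementary eigenvalues of a real matrix of order $n\ge2$ can be prescribed at will when the non-negative orthant is replaced by an arbitrary proper convex cone. It is shown that any $\lfloor (n+2)^2/8\rfloor$ real numbers can be prescribed, with no assumption on the smoothness or the faces of the cone. The quadratic order is best possible, since $n^2+1$ numbers can almost never be prescribed over a polyhedral cone. For semialgebraic proper cones, we also determine, up to absolute constant factors, how many eigenvalues can be prescribed so that they persist under small perturbations of the matrix. This number lies between $an/8$ and $\min\{n^2,6an\}$, where $a$ is the least dimension of a subspace about which the cone is rotationally symmetric ($a=n-1$ in the absence of such a symmetry). Polyhedral, elliptic, second-order, and semidefinite cones are discussed as special cases.

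**Keywords** Inverse Eigenvalue Problems · Complementarity Problems · Convex Cones · Semialgebraic Sets

**Mathematics Subject Classification** 15A29 · 65F18 · 90C33 · 52A20

## 1 Introduction

A real matrix of order $n$ has at most $n$ eigenvalues, and any $n$ real numbers are the eigenvalues of such a matrix. The classical Inverse Eigenvalue Problem therefore becomes difficult only when some structure is imposed on the matrix [1].

The Eigenvalue Complementarity Problem (ECP) was introduced in [2] and arises, for instance, in the study of frictional contact [3]. It asks for a scalar and a nonzero vector of a given convex cone whose eigenvalue residual is orthogonal to the vector and belongs to the dual cone. The set of these scalars, called the spectrum, depends strongly on the cone. It is finite for polyhedral cones, although it may be exponentially large [4,5], and it may contain an interval for the second-order cone [4,6]. For symmetric matrices, its cardinality is uniformly bounded whenever the cone is definable in an o-minimal structure [7].

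The Inverse Eigenvalue Complementarity Problem (IECP) asks for a matrix whose spectrum contains $p$ given numbers. Gajardo and Seeger introduced it for the non-negative orthant, where they showed that it is always solvable for $p\le n(n+1)/2$ [8]. In [9], they compared numerical methods under the assumption $p\le n^2$ and also considered the second-order cone. Brás, Júdice, and Sherali [10] designed an enumerative algorithm for the orthant that converges globally when a solution exists within given bounds, and they proposed the IECP on other convex cones as a topic for research. For a general cone, however, it is not clear that there is any solution to search for. To our knowledge, only the elementary case $p\le n$ has been available.

In this paper, we prove that the IECP over every proper cone in $\mathbb R^n$ is solvable whenever $p\le\lfloor(n+2)^2/8\rfloor$ (Theorem 3.2). The cone need not have any flat or any twice continuously differentiable piece of boundary. No bound valid for all cones can exceed $n^2$, so the order of growth is optimal.

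For some cones, every finite set can be prescribed by placing it in an interval of eigenvalues. Such an interval may be destroyed by an arbitrarily small change of the matrix. Accordingly, we also ask that the prescribed eigenvalues be stable under perturbations. For semialgebraic proper cones, we show that the number that can be prescribed in this way is of order $an$, where $a$ is the least dimension of an axis of rotation of the cone (Theorem 4.3). Thus, within this class, rotational symmetry is the only obstruction to quadratic growth.

Our construction splits the matrix into two parts. The first uses the cone to select one of about $n/4$ vectors. The second evaluates a polynomial of degree about $n/2$ whose coefficients depend on the selected vector. This second part is the observer canonical form of linear systems theory [11], and the resulting count is reminiscent of the Paterson–Stockmeyer scheme for evaluating polynomials [12]. We do not claim that our constants are optimal. For the orthant itself, the bound of [8] is the stronger one.

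Section 2 states the problem and relates the boundary of a cone to its axes of rotation. The construction and the existence theorem are presented in Section 3. Stable solutions and upper bounds are the subject of Section 4, some special cones are examined in Section 5, and Section 6 contains our conclusions.

## 2 A Conic Formulation

Let $n\ge2$ and let $K\subset\mathbb R^n$ be a proper cone, that is, a closed, convex, and pointed cone with nonempty interior. Let $K^*$ be its dual cone, and define
$$\mathcal C:=\{(x,w)\in K\times K^*:\ \langle x,w\rangle=0\}.$$
Note that $\mathcal C$ is preserved when $w$ is multiplied by a non-negative scalar. The spectrum of $A\in\mathbb R^{n\times n}$ is
$$\sigma(A,K):=\{\lambda\in\mathbb R:\ (x,Ax-\lambda x)\in\mathcal C\ \text{ for some }x\ne0\}.$$
Given a set $\Lambda$ of $p$ distinct real numbers, the problem is
$$\text{IECP:}\qquad \text{find }A\in\mathbb R^{n\times n}\text{ such that }\Lambda\subseteq\sigma(A,K).$$
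We denote by $p(K)$ the supremum of those $p$ for which the IECP is solvable for every such $\Lambda$. Taking $n$ linearly independent vectors of $K$ as ordinary eigenvectors gives $p(K)\ge n$.

A subspace $S\ne\mathbb R^n$ is called an *axis* of $K$ if $QK=K$ for every $Q\in SO(n)$ that fixes $S$ pointwise. The *axial dimension* $a=a(K)$ is the least dimension of an axis. Every hyperplane is trivially an axis, and $\{0\}$ is not an axis because $K$ is pointed. Hence $1\le a\le n-1$.

We first dispose of the cones that have a nontrivial axis. The next result extends a known feature of the second-order cone [4,6].

**Theorem 2.1** *If $a(K)\le n-2$, then for all $\alpha<\beta$ there is a matrix $A$ with $[\alpha,\beta]\subseteq\sigma(A,K)$. In particular, $p(K)=\infty$.*

*Proof:* There is a plane $W$ such that $K$ is invariant under the rotations of $W$ that fix $W^\perp$. Averaging an interior point of $K$ with its image under the rotation by $\pi$ gives a point $e\in W^\perp\cap\operatorname{int}K$. Fix a unit vector $\theta_0\in W$, and let $\rho:=\sup\{t:e+t\theta_0\in K\}>0$. This number is finite, since otherwise $K$ would contain $\theta_0$ and hence $-\theta_0$.

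Choose $0\ne w\in K^*$ orthogonal to the boundary point $e+\rho\theta_0$, and write $w=z+\omega$ with $z\in W^\perp$ and $\omega\in W$. Then $\langle z,e\rangle=\langle w,e\rangle>0$. The function $\langle z,e\rangle+\rho\langle\omega,\theta\rangle$ is non-negative on the unit circle of $W$ and vanishes at $\theta_0$. Thus $\omega$ is a negative multiple of $\theta_0$, and we may scale $w$ so that $\omega=-\rho\theta_0$. By rotation,
$$(e+\rho\theta,\ z-\rho\theta)\in\mathcal C\quad\text{for every unit vector }\theta\in W.$$

Let $\gamma:=(\alpha+\beta)/2$ and $\delta:=(\beta-\alpha)/2$, and take any $A$ such that
$$Ae=\gamma e+\delta z,\qquad A\theta=\alpha\theta+\frac{\delta}{\rho}\langle\theta,\theta_0\rangle(e+z),\quad\theta\in W.$$
For a unit vector $\theta\in W$ and $\lambda:=\gamma+\delta\langle\theta,\theta_0\rangle$, we obtain
$$(A-\lambda I)(e+\rho\theta)=(\lambda-\alpha)(z-\rho\theta).$$
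As $\theta$ moves on the unit circle, $\lambda$ covers $[\alpha,\beta]$. □

We next describe $\mathcal C$ near almost every boundary point of $K$. From now on, fix a unit vector $e\in\operatorname{int}K$, let $Z:=e^\perp$, and define
$$g(v):=\min\{t:\ v+te\in K\},\qquad v\in Z.$$
The function $g$ is finite and sublinear, and $K=\{v+te:\ v\in Z,\ t\ge g(v)\}$. Any $u\in\partial g(v)$ satisfies $\langle u,v\rangle=g(v)$ and $\langle u,\cdot\rangle\le g$. Hence
$$(v+g(v)e,\ e-u)\in\mathcal C,\qquad u\in\partial g(v).\tag{1}$$

We use Alexandrov's theorem in the following form [13, Theorems 13.2 and 13.51]. There is a set $\mathcal G\subseteq Z$ of full measure such that, at each $v\in\mathcal G$, the function $g$ is differentiable and there is a symmetric positive semidefinite operator $H$ with
$$\sup_{u\in\partial g(v+h)}\|u-\nabla g(v)-Hh\|=o(\|h\|).\tag{2}$$
When $K$ is semialgebraic, $g$ is of class $C^2$ on an open set of full measure [14], and we take $\mathcal G$ to be this set.

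For $v\in\mathcal G$, we call $(x,\nu):=(v+g(v)e,\ e-\nabla g(v))$ a *regular pair*. It satisfies $\langle\nu,x\rangle=0$ and $\langle\nu,e\rangle=1$.

**Lemma 2.1** *Let $(\bar x,\nu)$ be a regular pair. There are a linear map $B:\nu^\perp\to\mathbb R^n$ and a continuous map $z=(h,\tau)\mapsto(x(z),w(z))\in\mathcal C$, defined near the origin of $\nu^\perp\times\mathbb R$, such that*
$$x(z)=\bar x+h+o(\|z\|),\qquad w(z)=\nu+\tau\nu+Bh+o(\|z\|).$$
*If $K$ is semialgebraic, then this map is of class $C^1$ near the origin.*

*Proof:* Let the pair correspond to $\bar v\in\mathcal G$, and put $\bar u:=\nabla g(\bar v)$. For $k\in Z$, let $v(k)$ be the proximal point of $g$ at $\bar v+\bar u+k$, so that
$$u(k):=\bar v+\bar u+k-v(k)\in\partial g(v(k)).$$
The map $v(\cdot)$ is nonexpansive and $v(0)=\bar v$. By (2), $k=(I+H)(v(k)-\bar v)+o(\|k\|)$. Thus, with $k':=(I+H)^{-1}k$,
$$v(k)=\bar v+k'+o(\|k\|),\qquad u(k)=\bar u+Hk'+o(\|k\|).$$

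Set $x:=v(k)+g(v(k))e$ and $w:=(1+\tau)(e-u(k))$. By (1), $(x,w)\in\mathcal C$ for $\tau>-1$. The map $k\mapsto h:=k'+\langle\bar u,k'\rangle e$ is a linear bijection from $Z$ onto $\nu^\perp$. Using $h$ as the parameter gives the stated expansions with $Bh:=-Hk'$. If $g$ is $C^2$ near $\bar v$, then $v(\cdot)$ is $C^1$ near the origin by the inverse function theorem. □

The following lemma shows that a cone without a small axis has many independent regular pairs.

**Lemma 2.2** *If $r$ is an integer with $0\le2r\le a(K)$, then there are regular pairs $(x^j,\nu^j)$, $j=1,\dots,r$, such that $e,x^1,\nu^1,\dots,x^r,\nu^r$ are linearly independent.*

*Proof:* Suppose that $i<r$ pairs have been chosen. Let $S$ be the span of $e$ and these pairs, and let $P$ be the orthogonal projector onto $S^\perp\subseteq Z$. Since $\dim S=2i+1<a(K)$, the subspace $S$ is not an axis.

If no further pair can be chosen, then $Px=Pv$ and $P\nu=-P\nabla g(v)$ are linearly dependent for every $v\in\mathcal G$. Consequently, for every skew-symmetric matrix $\Omega$ with $\Omega=P\Omega P$,
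$$\langle\nabla g(v),\Omega v\rangle=0,\qquad v\in\mathcal G.$$
The maps $\exp(t\Omega)$ preserve Lebesgue measure on $Z$. By Fubini's theorem, for almost every $v$ we have $\exp(t\Omega)v\in\mathcal G$ for almost every $t$. For such $v$, the Lipschitz function $t\mapsto g(\exp(t\Omega)v)$ has zero derivative almost everywhere, and so it is constant. By continuity, $g\circ\exp(\Omega)=g$ on $Z$.

Every rotation that fixes $S$ pointwise is of the form $\exp(\Omega)$. Thus $S$ is an axis, which is a contradiction. □

## 3 A Constructive Method

Fix an integer $r$ with $0\le2r\le a(K)$, and let $q:=n-2r-1\ge0$. Put $x^0:=e$, take the pairs given by Lemma 2.2, and complete them to a basis
$$x^0,\dots,x^r,\quad \nu^1,\dots,\nu^r,\quad b^1,\dots,b^q$$
of $\mathbb R^n$. Denote the corresponding coordinate functionals by $\xi_0,\dots,\xi_r$, $\eta_1,\dots,\eta_r$, and $\zeta_1,\dots,\zeta_q$. Let $\ell:=\xi_0+\dots+\xi_r$ and $\zeta_{q+1}:=0$. Replacing $\xi_0$ by $\ell$ gives another basis of linear functionals.

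The matrix that we construct depends on a vector $s\in\mathbb R^r$ with positive components, a scalar $\varepsilon>0$, and an array $c=(c_{ij})$ with $0\le i\le q$ and $0\le j\le r$. Writing $c_i(x):=\sum_{j=0}^rc_{ij}\xi_j(x)$, we define $A=A(\varepsilon,c)$ by
$$\begin{aligned}
\xi_i(Ax)&=\varepsilon^{-3}\eta_i(x),&&i=1,\dots,r,\\
\eta_i(Ax)&=\varepsilon^2s_i\,\xi_i(x),&&i=1,\dots,r,\\
\ell(Ax)&=\varepsilon^{-1}\zeta_1(x)-c_0(x),\\
\zeta_i(Ax)&=\zeta_{i+1}(x)-\varepsilon\,c_i(x),&&i=1,\dots,q.
\end{aligned}\tag{3}$$
Observe that $\lambda\in\sigma(A,K)$ whenever some $(x,w)\in\mathcal C$ satisfies
$$\ell(x)=1,\qquad Ax-\lambda x=\varepsilon^2w.\tag{4}$$

In order to rewrite (4), we use the abbreviations
$$\begin{aligned}
d_i&:=\lambda\xi_i(x)+\varepsilon^2\xi_i(w),&&i=1,\dots,r,\\
y_1&:=\lambda+c_0(x)+\varepsilon^2\ell(w),\\
y_{i+1}&:=\lambda y_i+c_i(x)+\varepsilon\zeta_i(w),&&i=1,\dots,q.
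\end{aligned}$$
Then, for $\varepsilon>0$, the system (4) is equivalent to the following $n+1$ equations:
$$\ell(x)-1=0,\tag{5}$$
$$\eta_i(x)-\varepsilon^3d_i=0,\qquad i=1,\dots,r,\tag{6}$$
$$\eta_i(w)-s_i\xi_i(x)+\varepsilon\lambda d_i=0,\qquad i=1,\dots,r,\tag{7}$$
$$\zeta_i(x)-\varepsilon y_i=0,\qquad i=1,\dots,q,\tag{8}$$
$$y_{q+1}=0.\tag{9}$$

Indeed, applying $\xi_i$ to the vector equation in (4) gives (6). Applying $\eta_i$ and using (6) gives (7). Applying $\ell$ and using (5) gives $\zeta_1(x)=\varepsilon y_1$. Applying $\zeta_1,\dots,\zeta_q$ in turn gives $\zeta_{i+1}(x)=\varepsilon y_{i+1}$. These last $q+1$ relations are (8) and (9), because $\zeta_{q+1}=0$.

Each of these steps multiplies an equation by a nonzero constant and adds multiples of earlier equations. Hence, for fixed $\varepsilon>0$, the left-hand sides of (5)–(9) are obtained from the residuals of (4) through a nonsingular matrix that depends polynomially on $\lambda$.

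The left-hand sides of (5)–(9) are polynomials in $(x,w,\lambda,c,\varepsilon)$, so they remain meaningful at $\varepsilon=0$. There, (5)–(8) become
$$\Psi(x,w):=\Big(\ell(x)-1,\ (\eta_i(x))_{i},\ (\eta_i(w)-s_i\xi_i(x))_{i},\ (\zeta_i(x))_{i}\Big)=0,\tag{10}$$
which involves neither $\lambda$ nor $c$. Furthermore, (9) becomes
$$\lambda^{q+1}+\sum_{i=0}^qc_i(x)\lambda^{q-i}=0.\tag{11}$$

Now define $r+1$ maps with values in $\mathcal C$, each on a neighborhood of the origin of an $n$-dimensional space. Let $\varphi_0(z):=(e+z,0)$. For $j\ge1$, let $\varphi_j(z):=(x(z),s_jw(z))$, where $(x(z),w(z))$ is the map of Lemma 2.1 for the pair $(x^j,\nu^j)$. Since $\varphi_0(0)=(x^0,0)$ and $\varphi_j(0)=(x^j,s_j\nu^j)$, we have
$$\Psi(\varphi_j(0))=0,\qquad j=0,\dots,r.$$
At the $j$th of these solutions, $c_i(x)=c_{ij}$. Thus each of them selects its own monic polynomial in (11). We need these solutions to be nondegenerate.

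**Lemma 3.1** *For almost every $s\in(0,\infty)^r$, the derivative of $\Psi\circ\varphi_j$ at the origin is nonsingular for all $j=0,\dots,r$.*

*Proof:* For $j=0$, a vector in the kernel is annihilated by $\ell$, $\xi_1,\dots,\xi_r$, and all the $\eta_i$ and $\zeta_i$. Hence it is zero.

Let $j\ge1$, let $B_j$ be the linear map of Lemma 2.1, and let $(h,\tau)$ be in the kernel. Since all the $\eta_i(h)$ and $\zeta_i(h)$ vanish, we can write $h=\sum_{i=0}^rh_ix^i$. The conditions $\langle\nu^j,h\rangle=0$ and $\ell(h)=0$ give
$$h_0=-\sum_{i\ne0,j}h_i\langle\nu^j,x^i\rangle,\qquad h_j=-\sum_{i\ne j}h_i.$$
Thus $h$ is a linear function of $\hat h:=(h_i)_{i\ne0,j}$, and this function does not depend on $s$. The remaining equations are
$$s_j\big(\tau\,\eta_i(\nu^j)+\eta_i(B_jh)\big)=s_ih_i,\qquad i=1,\dots,r.\tag{12}$$

For $i\ne j$, we have $\eta_i(\nu^j)=0$. These equations therefore read $(D_j-s_jM_j)\hat h=0$, where $D_j:=\operatorname{diag}(s_i)_{i\ne j}$ and $M_j$ does not depend on $s$. The determinant of $D_j-s_jM_j$ is a polynomial in $s$ that equals $\prod_{i\ne j}s_i$ at $s_j=0$, so it is nonzero for almost every $s$. (For $r=1$ this system is empty.) For such $s$ we get $h=0$, and (12) with $i=j$ gives $\tau=0$. □

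The maps $\varphi_j$ need not be differentiable away from the origin. Consequently, we use the following standard substitute for the implicit function theorem.

**Lemma 3.2** *Let $F(\varepsilon,u)\in\mathbb R^N$ be continuous near $(0,\bar u)\in\mathbb R\times\mathbb R^N$, with $F(0,\bar u)=0$. Suppose that $F(0,\cdot)$ is differentiable at $\bar u$ with a nonsingular derivative $J$. Then, for every $\rho>0$ and all sufficiently small $\varepsilon$, the map $F(\varepsilon,\cdot)$ has a zero within distance $\rho$ of $\bar u$.*

*Proof:* Decreasing $\rho$ if necessary, we have $\|u-\bar u-J^{-1}F(0,u)\|\le\rho/2$ on the closed ball of radius $\rho$ about $\bar u$. By uniform continuity, $u\mapsto u-J^{-1}F(\varepsilon,u)$ maps this ball into itself for small $\varepsilon$. Brouwer's theorem gives a fixed point, which is a zero of $F(\varepsilon,\cdot)$. □

For a set $\Lambda$ with exactly $p=(r+1)(q+1)$ elements, the method can now be stated.

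**Construction**

**Step 0.** Choose the basis as above, and choose $s$ according to Lemma 3.1.

**Step 1.** Partition $\Lambda$ into sets $\Lambda_0,\dots,\Lambda_r$ of $q+1$ elements each. Define $\bar c$ by
$$P_j(t):=\prod_{\lambda\in\Lambda_j}(t-\lambda)=t^{q+1}+\sum_{i=0}^q\bar c_{ij}t^{q-i},\qquad j=0,\dots,r.$$

**Step 2.** For each $j$ and each $\lambda\in\Lambda_j$, introduce an unknown vector $z_\lambda$ and write (5)–(9) with $(x,w)=\varphi_j(z_\lambda)$. Denote the resulting system by $F(\varepsilon,u)=0$, where $u:=((z_\lambda)_{\lambda\in\Lambda},c)$.

**Step 3.** For a small $\varepsilon>0$, take a solution near $\bar u:=(0,\bar c)$, and return the matrix $A(\varepsilon,c)$ given by (3).

The next theorem shows that Step 3 can always be carried out.

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be a proper cone, and let $r$ be an integer with $0\le2r\le a(K)$. Then the IECP is solvable for every $\Lambda$ with at most $(r+1)(n-2r)$ elements.*

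*Proof:* By enlarging $\Lambda$, we may assume that $p=(r+1)(n-2r)=(r+1)(q+1)$. The system of Step 2 has $p(n+1)$ equations and $pn+p$ unknowns, and $F$ is continuous. By (10) and (11), $F(0,\bar u)=0$, and $F(0,\cdot)$ is differentiable at $\bar u$.

Since (10) does not involve $c$, the derivative is block triangular. Its diagonal blocks are of two types.

(i) For each $\lambda\in\Lambda_j$, the derivative of (10) with respect to $z_\lambda$ is that of $\Psi\circ\varphi_j$ at the origin. It is nonsingular by Lemma 3.1.

(ii) For each $j$, the equations (11) with $\lambda\in\Lambda_j$ have zero derivative with respect to $c_{ij'}$ for $j'\ne j$. Their derivative with respect to $(c_{0j},\dots,c_{qj})$ is the Vandermonde matrix $[\lambda^{q-i}]$, which is nonsingular because the elements of $\Lambda_j$ are distinct.

By Lemma 3.2, for all small $\varepsilon>0$ the system has a solution $u_\varepsilon$, and these solutions can be chosen so that $u_\varepsilon\to\bar u$. For every $\lambda\in\Lambda_j$, the pair $\varphi_j(z_\lambda)\in\mathcal C$ then satisfies (4) with the same matrix $A(\varepsilon,c)$. Hence $\Lambda\subseteq\sigma(A(\varepsilon,c),K)$. □

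It remains to choose $r$. Let $k\ge1$ be an integer nearest to $(n+2)/4$, and let $r:=k-1\le n/4$. Then
$$(r+1)(n-2r)=\frac{(n+2)^2}{8}-2\Big(k-\frac{n+2}{4}\Big)^2=\Big\lfloor\frac{(n+2)^2}{8}\Big\rfloor,\tag{13}$$
because the left-hand side is an integer and the subtracted term is at most $1/2$. This choice is admissible whenever $a(K)\ge n/2$. We thus arrive at our main result.

**Theorem 3.2** *For every proper cone $K\subset\mathbb R^n$, $n\ge2$, and every set $\Lambda$ of at most $\lfloor(n+2)^2/8\rfloor$ real numbers, there is a matrix $A\in\mathbb R^{n\times n}$ with $\Lambda\subseteq\sigma(A,K)$.*

*Proof:* If $a(K)\le n-2$, apply Theorem 2.1. Otherwise, $a(K)=n-1\ge n/2$, and the result follows from Theorem 3.1 and (13). □

**Remark 3.1** Theorem 3.2 also holds when $Ax-\lambda x$ is replaced by $Ax-\lambda Mx$, for any given symmetric positive definite matrix $M$. Writing $M=R^TR$, the substitution $(x,w)\mapsto(Rx,R^{-T}w)$ gives the ECP for the matrix $R^{-T}AR^{-1}$ over the proper cone $RK$.

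**Remark 3.2** If $K$ is semialgebraic, then $F$ is of class $C^1$. For small $\varepsilon$, the map in the proof of Lemma 3.2 is then a contraction, and its iterates starting from the explicit point $\bar u$ converge to the solution required in Step 3. We give no estimate of how small $\varepsilon$ must be. Note also that the matrix obtained is in general asymmetric and may have complementary eigenvalues outside $\Lambda$.

## 4 Stable Solutions and Upper Bounds

We say that $\lambda\in\sigma(A,K)$ is *stable* if
$$\operatorname{dist}(\lambda,\sigma(A',K))\to0\quad\text{as }A'\to A.$$
A solution $A$ of the IECP is called stable if every element of $\Lambda$ is stable. Let $p_s(K)$ be the supremum of those $p$ for which every set of $p$ real numbers admits a stable solution. Throughout this section, $K$ is a semialgebraic proper cone and $a=a(K)$.

### 4.1 Existence of Stable Solutions

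**Theorem 4.1** *If $K$ is a semialgebraic proper cone and $r$ is an integer with $0\le2r\le a$, then $p_s(K)\ge(r+1)(n-2r)$.*

*Proof:* Fix $\lambda_0\in\Lambda_j$ in the construction of Section 3. Regard (5)–(9), with $(x,w)=\varphi_j(z)$, as $n+1$ equations in the unknowns $(z,\lambda)$. By Lemma 2.1, they are of class $C^1$.

At $\varepsilon=0$, $c=\bar c$, and $(z,\lambda)=(0,\lambda_0)$, their Jacobian is block triangular. The diagonal blocks are the derivative of $\Psi\circ\varphi_j$ and the scalar $P_j'(\lambda_0)\ne0$, so it is nonsingular. By continuity, it is also nonsingular at the solution obtained in Step 3, provided that $\varepsilon$ is small enough. Fix an $\varepsilon$ that has this property for all $\lambda_0\in\Lambda$.

The systems (4) and (5)–(9) differ by a nonsingular matrix factor. Hence the Jacobian of (4) with respect to $(z,\lambda)$ is nonsingular at the same solution. By the implicit function theorem, (4) with $A$ replaced by any nearby $A'$ has a solution $(z',\lambda')$, and $\lambda'\to\lambda_0$ as $A'\to A$. Since $\varphi_j(z')\in\mathcal C$, we have $\lambda'\in\sigma(A',K)$. □

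### 4.2 Bounds on the Number of Prescribed Eigenvalues

We use the following facts from semialgebraic geometry [14]. Semialgebraic maps do not increase dimension, and taking the closure preserves it. If all fibers of a semialgebraic surjection have dimension at most $k$ (respectively, at least $k$), then the dimension of the domain is at most (respectively, at least) that of the image plus $k$. The dimension of the image of a polynomial map on a Euclidean space is the largest rank of its derivative.

**Lemma 4.1** *The matrices with a finite spectrum form a dense semialgebraic set $\mathcal F$. Moreover, let $\mathcal D\subseteq\mathcal F$ be semialgebraic, and let $\Phi$ be a semialgebraic map on $\mathcal D$ such that $\Phi(A)$ determines $\sigma(A,K)$. Then, for every $p$, the set*
$$T_p(\mathcal D):=\bigcup_{A\in\mathcal D}\sigma(A,K)^p\subseteq\mathbb R^p$$
*is semialgebraic and has dimension at most $\dim\Phi(\mathcal D)$.*

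*Proof:* By Moreau's decomposition, $(x,w)\mapsto x-w$ is a bijection from $\mathcal C$ onto $\mathbb R^n$. Hence $\dim\mathcal C=n$, and $\mathcal C_1:=\{(x,w)\in\mathcal C:\|x\|=1\}$ has dimension at most $n-1$.

For fixed $(x,w)\in\mathcal C_1$ and $\lambda$, the equation $Ax=\lambda x+w$ defines an affine space of matrices of dimension $n^2-n$. Thus the set $\{(A,\lambda):\lambda\in\sigma(A,K)\}$ has dimension at most $n^2$. The matrices whose spectrum has dimension one therefore form a semialgebraic set of dimension less than $n^2$. This proves the first assertion.

For the second, consider the semialgebraic set
$$\{(\Phi(A),\lambda_1,\dots,\lambda_p):\ A\in\mathcal D,\ \lambda_k\in\sigma(A,K),\ k=1,\dots,p\}.$$
It has finite fibers over $\Phi(\mathcal D)$, and it projects onto $T_p(\mathcal D)$. □

We also need the classical count of the parameters of a linear system (see, e.g., [11]). We include the short proof.

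**Lemma 4.2** *Consider the rational matrix functions $C(\mu I-N)^{-1}B$, where $N\in\mathbb R^{k\times k}$ and $B,C^T\in\mathbb R^{k\times a}$. Each of them is determined by the list $(CN^iB)_{0\le i<2k}$, and these lists form a semialgebraic set of dimension at most $2ak$.*

*Proof:* If two such functions have the same list, then their difference is $O(\mu^{-2k-1})$ at infinity and has a denominator of degree at most $2k$. Hence it is zero.

The list is a polynomial function of $k^2+2ak$ variables, and it is constant along the orbits $(RNR^{-1},RB,CR^{-1})$, $R\in GL(k)$. For a dense set of pairs $(N,B)$, the columns of the matrices $N^iB$ span $\mathbb R^k$. At such a pair, $XN=NX$ and $XB=0$ imply $X=0$, so the orbit has a tangent space of dimension $k^2$. The derivative thus has rank at most $2ak$ on a dense set, and hence everywhere. □

**Theorem 4.2** *Let $K$ be a semialgebraic proper cone.*

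*(i) If $p>\min\{n^2,6an\}$, then the tuples $(\lambda_1,\dots,\lambda_p)$ that admit a stable solution of the IECP lie in a closed set of measure zero.*

*(ii) If some matrix has an infinite spectrum, then $p(K)=\infty$. Otherwise, for $p>n^2$, the IECP has no solution for almost every $(\lambda_1,\dots,\lambda_p)$.*

*Proof:* If $\mathcal D\subseteq\mathcal F$ is dense in $\mathbb R^{n\times n}$, then every tuple with a stable solution belongs to the closure of $T_p(\mathcal D)$, by the definition of stability. Taking $\mathcal D=\mathcal F$ and $\Phi(A)=A$ in Lemma 4.1 proves Part (i) for $p>n^2$. It also proves the second statement of Part (ii), in which $\mathcal F$ is the whole space.

An infinite spectrum contains an interval, being semialgebraic. Since $\sigma(\alpha A+\beta I,K)=\alpha\sigma(A,K)+\beta$ for $\alpha>0$, the first statement of Part (ii) follows.

It remains to treat $p>6an$ in Part (i). If $a=n-1$, then $6an\ge n^2$ and we are done. So let $m:=n-a\ge2$, and choose orthonormal coordinates $x=(x',x'')\in\mathbb R^a\times\mathbb R^m$ in which $\mathbb R^a\times\{0\}$ is an axis. Membership in $K$ then depends only on $x'$ and $\|x''\|$, and the same holds for $K^*$.

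If $(x,w)\in\mathcal C$, then $\langle w,(x',Qx'')\rangle\ge0$ for all $Q\in SO(m)$, with equality at $Q=I$. Hence $\langle w'',x''\rangle=-\|w''\|\|x''\|$. In particular, $w''$ is a multiple of $x''$ whenever $x''\ne0$.

Write
$$A=\begin{bmatrix}A_0&V\\U&M\end{bmatrix},\qquad A_0\in\mathbb R^{a\times a},\quad M\in\mathbb R^{m\times m}.$$
It follows that $\lambda\in\sigma(A,K)$ if and only if one of the following holds.

(a) There is $x'\ne0$ such that $(x',0)$ and $((A_0-\lambda I)x',\,Ux')$ form a pair in $\mathcal C$.

(b) There are $\mu\in\mathbb R$ and $x\ne0$ with $(\mu I-M)x''=Ux'$ such that $x$ and $((A_0-\lambda I)x'+Vx'',\,(\mu-\lambda)x'')$ form a pair in $\mathcal C$.

Condition (a) depends on $A$ only through $A_0$ and $U^TU$. Condition (b) depends on $A$ only through $A_0$ and the set
$$\Gamma:=\{(\mu,\,x',\,Vx'',\,\|x''\|^2):\ (\mu I-M)x''=Ux'\}.$$
This set is closed, because its last coordinate bounds $x''$.

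Let $\mathcal D$ consist of those $A\in\mathcal F$ for which $[-U,\ \mu I-M]$ has rank $m$ for all real $\mu$. This semialgebraic set is dense, since it contains every $A\in\mathcal F$ for which the pair $(M,U)$ is controllable. For $A\in\mathcal D$, the kernel of $[-U,\ \mu I-M]$ varies continuously with $\mu$. Therefore, $\Gamma$ is recovered by taking the closure after any finite set of values of $\mu$ has been removed.

When $\mu$ is not an eigenvalue of $M$, the points of $\Gamma$ are $(\mu,x',T(\mu)x',\langle x',G(\mu)x'\rangle)$ with $x'\in\mathbb R^a$, where
$$T(\mu):=V(\mu I-M)^{-1}U,\qquad G(\mu):=U^T(\mu I-M^T)^{-1}(\mu I-M)^{-1}U.$$
Also, $U^TU=\lim_{\mu\to\infty}\mu^2G(\mu)$. Consequently, for $A\in\mathcal D$, the spectrum is determined by $A_0$, $T$, and $G$.

The function $T$ has the form of Lemma 4.2 with $k=m$. The function $G$ has this form with $k=2m$, since
$$G(\mu)=\begin{bmatrix}0&U^T\end{bmatrix}\left(\mu I-\begin{bmatrix}M&0\\I&M^T\end{bmatrix}\right)^{-1}\begin{bmatrix}U\\0\end{bmatrix}.$$
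Let $\Phi(A)$ consist of $A_0$ and the two corresponding lists. Then
$$\dim\Phi(\mathcal D)\le a^2+2am+4am\le6an,$$
and Lemma 4.1 completes the proof. □

Combining the two bounds gives the order of $p_s(K)$ for every semialgebraic proper cone.

**Theorem 4.3** *Let $K\subset\mathbb R^n$, $n\ge2$, be a semialgebraic proper cone of axial dimension $a$. Then*
$$\frac{an}{8}\le p_s(K)\le\min\{n^2,\,6an\}.$$
*If $a\ge n/2$, then $p_s(K)\ge\lfloor(n+2)^2/8\rfloor$.*

*Proof:* The upper bound is Theorem 4.2(i). If $a\ge n/2$, then Theorem 4.1 and (13) give
$$p_s(K)\ge\lfloor(n+2)^2/8\rfloor\ge n^2/8\ge an/8.$$
If $a<n/2$, then Theorem 4.1 with $r=\lfloor a/2\rfloor$ gives $p_s(K)\ge(a+1)(n-a)/2>an/4$. □

## 5 Some Special Cones

In this section, we compute the axial dimension of some standard cones, all of which are semialgebraic. Let $S$ be an axis such that $W:=S^\perp$ has dimension at least two, and let $SO(W)$ denote the connected group of rotations that fix $S$. A symmetric matrix that commutes with $SO(W)$ preserves $W$ and acts on it as a scalar.

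(i) **Polyhedral cones:** Every spectrum is finite [4], and so $a=n-1$ by Theorem 2.1. Theorems 4.2 and 4.3 give
$$\lfloor(n+2)^2/8\rfloor\le p_s(K)\le p(K)\le n^2.$$
In particular, the order of growth in Theorem 3.2 cannot be improved.

(ii) **Elliptic cones:** Let $n\ge3$ and
$$K=\Big\{x:\ x_n\ge\Big(\sum_{i<n}\kappa_ix_i^2\Big)^{1/2}\Big\},\qquad\kappa_i>0.$$
A rotation that preserves $K$ preserves the defining quadratic form up to a positive factor, which equals one by comparing determinants. Hence it commutes with $\operatorname{diag}(-\kappa_1,\dots,-\kappa_{n-1},1)$, and $W$ lies in an eigenspace of this matrix. Thus $a=n-m$, where $m$ is the largest multiplicity among the $\kappa_i$.

For the second-order cone, $a=1$ and $p_s(K)\le6n$. In contrast, $p_s(K)\ge\lfloor(n+2)^2/8\rfloor$ as soon as the $\kappa_i$ are distinct, however close to one they may be.

(iii) **Products of second-order cones:** Let the largest factor have dimension $n_1\ge3$. The decomposition of $K$ into irreducible factors is unique [15], so the connected group $SO(W)$ preserves the span of each factor. It therefore commutes with the corresponding orthogonal projectors, and $W$ lies in one of these spans. By (ii), $a=n-n_1+1$. Hence $p_s(K)$ is of order $n(n-n_1+1)$, whereas $p(K)=\infty$.

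(iv) **Semidefinite cones:** Consider the positive semidefinite matrices of order $m\ge3$ with the trace inner product, so that $n=m(m+1)/2$. A one-parameter group of orthogonal automorphisms has a generator $X\mapsto\Omega X-X\Omega$, with $\Omega$ skew-symmetric [15]. The eigenvalues of this generator are $\theta_k+\theta_l$, $k\le l$, where the $\theta_k$ are the eigenvalues of $\Omega$.

If $\Omega\ne0$, at least three of these sums are nonzero. Indeed, a pair $\pm\theta\ne0$ contributes $\pm2\theta$, and a third eigenvalue $\theta'$ contributes at least one of $\theta'\pm\theta$. Since the generator of a plane rotation has rank two, $a=n-1$. Hence $\lfloor(n+2)^2/8\rfloor\le p_s(K)\le n^2$.

## 6 Conclusions

We have shown that the IECP over an arbitrary proper cone in $\mathbb R^n$ is solvable for any $\lfloor(n+2)^2/8\rfloor$ prescribed eigenvalues, and that this quadratic order is optimal. The proof rests on an alternative. Either the cone has a nontrivial axis of rotation, and a whole interval can be prescribed, or it has enough independent regular pairs for the construction of Section 3. For semialgebraic proper cones, the number of eigenvalues that can be prescribed stably is determined, up to a factor of 48, by the product of the dimension and the axial dimension.

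Several questions are left open. The best constant in Theorem 3.2 lies between $1/8$ and $1$, and it would be interesting to know whether $(1-o(1))n^2$ eigenvalues can be prescribed over every proper cone. We also do not know whether the lower bound for stable solutions holds for all proper cones. Finally, explicit estimates for $\varepsilon$ would yield bounds on the entries of the matrix, which are needed in order to extend enumerative methods such as that of [10] to general cones.
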